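# Optimal Campaigning from Given Seeds in Social Networks: Uniqueness Without Smallness Conditions and Sharp Thresholds for the Forward-Backward Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of campaigning effort over time and degree classes when information spreads as a Susceptible-Infected epidemic from given seeds. For quadratic costs, Kandhway and Kuri proved that the optimal control is unique, and that the forward-backward sweep finds it, under smallness conditions on the spreading rate, the degrees and the deadline. We show that Pontryagin's conditions have exactly one solution, which is the global optimum, for every network, every deadline and all even, strictly convex, superlinear costs. For quadratic costs we then analyze the sweep with relaxation weight $\theta$. Let $\kappa$ be the normalized curvature of the reward at zero control, and let $w=2/\theta-1$. For $\theta\le 1/2$, and for the unrelaxed sweep $\theta=1$, the iteration converges globally whenever $\kappa\le we^{w}$, and this threshold cannot be raised. For $1/2<\theta<1$ we prove convergence only when $\kappa\le e$. An explicit weight gives geometric convergence on every instance, with $O(\log(2+\bar\kappa))$ sweeps per digit of accuracy, where $\bar\kappa$ is any known bound on $\kappa$. If every class contains seeds, $\bar\kappa$ can be taken independent of the spreading rate. When the seeds are optimized as well, uniqueness can fail and the problem is NP-hard.

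## I. Introduction

A campaigner who wants a message to reach many people by a deadline must decide whom to approach and when. Kandhway and Kuri [1] posed this as an optimal control problem. The population is divided into degree classes, the message spreads as a Susceptible-Infected (SI) epidemic, and one control per class recruits uninformed individuals at a cost. The controls are computed from Pontryagin's Maximum Principle by the forward-backward sweep, which alternately integrates the state and adjoint equations.

Two guarantees support this computation in [1], both for given seeds and costs $c_ku_k^2$. The uniqueness theorem [1, Thm. IV.3] has a hypothesis which implies
$$2K_{max}\int_0^T\beta(t)\,dt<1. \tag{1}$$
Here $\beta$ is the spreading rate, $T$ the deadline and $K_{max}$ the largest degree. The convergence theorem [1, Thm. IV.1] has a hypothesis which implies
$$\frac{\gamma_M^2\,T\max_kp_k}{2\min_kc_k}\,e^{\beta_MK_{max}T}<1. \tag{2}$$
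Here $p_k$ is the degree distribution, and $\beta_M,\gamma_M$ are the largest values of the spreading rate and of the effectiveness of control.

These conditions exclude the campaigns of interest. For the scale-free network and default parameters of [1], the left side of (1) is $16.8$ and that of (2) exceeds $40$. This paper removes the smallness condition from the uniqueness theorem. It also determines how much relaxation the sweep needs in order to converge without one.

### A. Related Work and Our Contribution

Uniqueness for short deadlines was shown for homogeneously mixed information epidemics in [2]. Fibich and Golan [3] derive optimality conditions for promotions in the exact stochastic model on a network. Convexity of control problems for suitable monotone systems is due to Rantzer and Bernhardsson [4] and Colaneri et al. [5], and a logarithmic change of variables gives the SI equations a monotone concave form [6]. The concavity behind our uniqueness theorem could be derived from these ideas. We obtain it from a branching representation in the manner of McKean [7], because our convergence proofs need that representation.

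The sweep, often run by averaging the old and new controls, is described in [8]. McAsey, Mou and Han [9] and Smith and Bullo [10] prove convergence for short horizons or strongly contracting dynamics. Li et al. [11] and Liu and Frank [12] obtain convergence by adding to the Hamiltonian a penalty that is large relative to Lipschitz constants of the problem.

In our setting the relaxed sweep is gradient descent on a regularized exponential loss. For regularized logistic regression, Wu, Marion and Bartlett [13] show that large steps give an iteration count of about the square root of the condition number. They also identify the local stability threshold, with the help of the Lambert function. Local stability need not imply global convergence for logistic regression [14]. Finally, the threshold $e$ for the scalar iteration $v\mapsto\kappa e^{-v}$ goes back to Euler and appears in the work of Karp and Sipser [15]. A multitype version under a row-sum condition is in [16].

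The **contributions of this paper** are as follows.

1. For given seeds and even, strictly convex, superlinear costs, Pontryagin's conditions have a unique solution and are sufficient for optimality (Theorem III.1). Nondegenerate fixed budget problems also have a unique optimum (Theorem V.1).
2. For quadratic costs, we find the exact worst-case threshold $\kappa\le we^w$ for global convergence of the sweep when $\theta\le1/2$ or $\theta=1$ (Theorem IV.1). This is the main new result. Even with concavity in hand, the standard analysis of gradient methods gives only $\kappa<w$.
3. An explicit weight makes the number of sweeps per digit logarithmic in the bound $\bar\kappa$. The leading constant is optimal among fixed weights (Corollary IV.2 and the remark after it).
4. Uniqueness does not extend to the joint choice of seeds and controls, which is NP-hard (Theorem IV.3).

## II. System Model and Problem Formulation

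### A. Controlled SI Epidemic on a Network

Let $\mathbb K$ be a finite set of classes, with population fractions $p_k\ge0$ that sum to one. The informed and susceptible fractions of class $k$ are $i_k$ and $s_k=1-i_k$. They evolve on $[0,T]$ according to
$$\dot i_k=s_kP_k,\qquad P_k=\sum_la_{kl}(t)\,i_l+\gamma(t)u_k(t),\qquad i_k(0)=i_{0k}\in[0,1]. \tag{3}$$
The functions $a_{kl}$ and $\gamma$ are non-negative, bounded and measurable.

The *degree class model* of [1] is the case $a_{kl}=\beta(t)kq_l$, where $q_l=(l+1)p_{l+1}/\sum_jjp_j$. General rates also cover degree correlations and mean field models with one equation per node.

The problem is to maximize
$$J(u)=1-R(u)-C(u),\qquad R(u)=\sum_kp_ks_k(T),\qquad C(u)=\int_0^T\sum_kg_k(u_k)\,dt. \tag{4}$$
A real-valued control is *admissible* if it is integrable, has finite cost, and (3) has a solution on $[0,T]$. Controls that agree almost everywhere are identified. The seeds $i_{0k}$ are given, except in Sec. IV-B.

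**Assumption 1.** Each $g_k:\mathbb R\to[0,\infty)$ is even and strictly convex, with $g_k(0)=0$ and $g_k(x)/x\to\infty$ as $x\to\infty$.

Superlinear growth is needed only for existence. It is used for that purpose in [1] as well, but it does not follow from strict convexity, so we state it.

The adjoint equations are
$$\dot\lambda_k=P_k\lambda_k-\sum_ja_{jk}s_j\lambda_j,\qquad\lambda_k(T)=p_k. \tag{5}$$
Put $y_k=\gamma\lambda_ks_k$. An admissible control is an *extremal* if it satisfies the Hamiltonian maximizing condition
$$u_k(t)\in\operatorname*{arg\,max}_{x\in\mathbb R}\,\{y_k(t)x-g_k(x)\}\quad\text{for all $k$ and almost all $t$.} \tag{6}$$

**Lemma II.1.** *For every admissible $u$ we have $y\ge0$ and $R(\max\{u,0\})\le R(u)$.*

*Proof:* In Appendix A.

### B. A Branching Representation

Consider particles that move backward in time from $T$ to $0$. At time $T$ there is one particle, whose type has distribution $p$. A particle of type $k$ gives birth to particles of type $l$ at rate $a_{kl}(t)$, and no particle dies. Let $N_k(t)$ count the particles of type $k$ at time $t$, and let $N=\sum_kN_k(0)$.

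Comparison with a Yule process shows that $N$ is stochastically dominated by a geometric variable of mean $e^A$. Hence
$$\mathbb EN^2\le2e^{2A},\qquad A=\int_0^T\max_k\sum_la_{kl}(t)\,dt. \tag{7}$$
In the degree class model, $A\le K_{max}\int_0^T\beta\,dt$. Define
$$\omega=\prod_k(1-i_{0k})^{N_k(0)},\qquad\mathbb E_\omega[Y]=\mathbb E[\omega Y],\qquad X(u)=\int_0^T\gamma\sum_kN_ku_k\,dt,$$
with $0^0=1$. Thus $\mathbb E_\omega$ is integration against a measure of mass at most one, which does not depend on the control.

**Lemma II.2.** *For every integrable $u\ge0$, (3) has a solution with values in $[0,1]$, and*
$$R(u)=\mathbb E_\omega\big[e^{-X(u)}\big],\qquad y_k(t)=\gamma(t)\,\mathbb E_\omega\big[N_k(t)e^{-X(u)}\big]\ \text{ a.e.} \tag{8}$$

*Proof:* In Appendix A.

## III. Existence and Uniqueness of a Solution

**Theorem III.1.** *Under Assumption 1, for any rates, deadline and given seeds, there is exactly one extremal $u^*$. It is non-negative and is the unique maximizer of $J$. In particular, the system (3), (5), (6) has exactly one solution.*

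*Proof:* In Appendix B.

**Remark:** This contains [1, Thm. IV.3], with its smallness condition deleted and without the restriction to quadratic costs. The costs need not be differentiable.

## IV. Analysis and Solution

### A. Numerical Solution by the Forward-Backward Sweep

In this subsection $g_k(x)=c_kx^2$ with $c_k>0$. Let $\mathcal H$ be the space of square integrable controls, with inner product
$$\langle u,v\rangle=\sum_k2c_k\int_0^Tu_kv_k\,dt,$$
so that $C(u)=\|u\|^2/2$.

One sweep solves (3) forward and (5) backward, and returns the control $S(u)$ with $S(u)_k=y_k/(2c_k)$. The relaxed sweep with weight $\theta\in(0,1]$ is
$$u^{n+1}=(1-\theta)u^n+\theta S(u^n), \tag{9}$$
started from any bounded $u^0\ge0$. Algorithm 1 of [1] is the case $\theta=1$, $u^0=0$.

Let $z$ be the random element of $\mathcal H$ with $z_k=\gamma N_k/(2c_k)$. Then $X(u)=\langle z,u\rangle$, and (8) gives
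$$S(u)=\mathbb E_\omega\big[z\,e^{-\langle z,u\rangle}\big]. \tag{10}$$
Define
$$\kappa=\sup_{\|h\|=1}\mathbb E_\omega\langle z,h\rangle^2.$$
This is the norm of the Hessian of $R$ at zero, and $S$ is $\kappa$-Lipschitz on non-negative controls.

Put $c_m=\min_kc_k$ and $\iota=\min_ki_{0k}$. We have
$$\kappa\le\mathbb E_\omega\|z\|^2\le\frac{\|\gamma^2\|_{L_1}}{2c_m}\,\mathbb E[\omega N^2].$$
Using either (7) or $\omega N^2\le N^2e^{-\iota N}\le4/(e\iota)^2$, we obtain
$$\kappa\le\frac{\|\gamma^2\|_{L_1}}{c_m}\min\Big\{e^{2A},\ \frac{2}{e^2\iota^2}\Big\}. \tag{11}$$
The second entry is read as $\infty$ if $\iota=0$.

**Theorem IV.1.** *Let the seeds be given, let the costs be quadratic, and put $w=2/\theta-1$.*

*(i) If $\theta\le1/2$ and $\kappa\le we^w$, then $u^n\to u^*$ in $\mathcal H$. Moreover,*
$$\|u^n-u^*\|\le\rho^n\|S(u^0)-u^0\|,\qquad J(u^*)-J(u^n)\le\tfrac12\rho^{2n}\|S(u^0)-u^0\|^2,$$
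*where $\rho=1-\frac{\theta^2}{2}(w-\kappa e^{-w})$.*

*(ii) If $\kappa\le e$, then $u^n\to u^*$ in $\mathcal H$ for every $\theta\in(0,1]$.*

*(iii) For each $\theta\in(0,1]$ and all but countably many $\kappa>we^w$, there is an instance of the degree class model, with $\beta=0$ and this value of $\kappa$, on which the iteration from $u^0=0$ does not converge.*

*(iv) For every degree distribution with all $p_k>0$, the remaining parameters can be chosen so that the iteration with $\theta=1$, $u^0=0$ fails to converge for all sufficiently small constant $\beta>0$.*

*Proof:* In Appendix C.

**Remark:** The threshold is therefore exactly $e$ for the algorithm of [1], and exactly $3e^3\approx60.3$ for averaging with $\theta=1/2$. For $1/2<\theta<1$ we have shown only that it lies between $e$ and $we^w$.

**Corollary IV.2.** *In the setting of Theorem IV.1, let $\bar\kappa\ge\kappa$ be a positive number, for example the bound (11). Take $w=\max\{3,\ln\bar\kappa\}$, $\theta=2/(w+1)$ and $u^0=0$. Then*
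$$\|u^n-u^*\|\le\sqrt{\bar\kappa}\,\Big(1-\frac2{w+5}\Big)^n.$$

*Proof:* Since $\kappa e^{-w}\le1$ and $w\ge3$, part (i) applies, with
$$\rho\le1-\frac{2(w-1)}{(w+1)^2}\le1-\frac2{w+5}.$$
Also $\|S(0)\|^2=\mathbb E_\omega\langle z,S(0)\rangle\le\sqrt\kappa\,\|S(0)\|$. ∎

**Remark:** The contraction factor is $1-(2+o(1))/\ln\bar\kappa$ as $\bar\kappa\to\infty$, and no fixed weight does better in the worst case. To see this, let $W$ be the inverse of $x\mapsto xe^x$. By (iii), a weight that works whenever $\kappa\le\bar\kappa$ satisfies $\theta\le2/(1+W(\bar\kappa))$, and $W(\bar\kappa)\sim\ln\bar\kappa$. On the instances (19) below, the contraction factor tends to $1-\theta$ as $\kappa\to0$.

### B. The Joint Problem

The joint problem of [1] also optimizes the seeds, subject to $\sum_kp_ki_{0k}=B_{i_0}$. Here uniqueness can fail even when (1) holds.

**Theorem IV.3.** *Let $\beta=0$, $\gamma=1$, $T=1$, $p_k>0$ and $g_k(x)=p_kx^2$. If some set of classes has total mass $B_{i_0}$, then the optimal seed vectors are exactly the indicator vectors of such sets. Consequently, the joint problem can have exponentially many solutions. For rational $p_k$ given in binary, it is NP-hard to find the set of fully seeded classes of an optimal solution.*

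*Proof:* In Appendix D.

## V. A Control Problem With a Fixed Budget Constraint

The budget problem of [1] is to minimize $R(u)$ subject to $C(u)\le B$, for given seeds.

**Theorem V.1.** *Let Assumption 1 hold and let $B>0$. Suppose that $\gamma$ is not almost everywhere zero and that $p_k(1-i_{0k})>0$ for some $k$. Then the budget problem has exactly one solution, and this solution spends the whole budget.*

*Proof:* In Appendix B.

## VI. Results for Specific Networks

*A scale-free network.* The default scale-free instance of [1] has $p_k\propto k^{-2}$ for $14\le k\le120$, with $T=1$, $\gamma=0.7$, $i_{0k}=0.01$ and $c_k=25p_k$. Since $\sum_{k=14}^{120}k^{-2}<1/13.5-1/120.5$, we have $c_m>0.025$. Then (11) gives $\kappa<5.4\times10^4<e^{11}$. By Corollary IV.2, the weight $\theta=1/6$ gives convergence to the unique optimum with factor at most $7/8$. This holds for every bounded spreading rate profile $\beta(t)$.

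*The exact process on a graph.* Let $\mathbb K$ be the node set of a finite graph, with node $k$ seeded independently with probability $i_{0k}$. An informed node $l$ informs $k$ at rate $a_{kl}(t)$, and $k$ is recruited at rate $\gamma u_k\ge0$. Let $R(u)$ be the probability that a node $k_0$ drawn from $p$ is uninformed at time $T$.

Use Harris's construction [17], which places Poisson arrows from $l$ to $k$ at rate $a_{kl}$. Set $N_l(t)=1$ if a time-respecting path leads from $(l,t)$ to $(k_0,T)$, and $N_l(t)=0$ otherwise. Node $k_0$ is uninformed exactly when these paths meet no seed and no recruitment. So the first formula in (8) holds, and we take the second as the definition of $y$.

On non-negative controls, the proofs of Theorem III.1, Theorem IV.1(i)–(ii) and Theorem V.1 use only this representation. These results therefore hold for the exact process too. We make no claim about the cost of evaluating $S$ in that case.

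## VII. Conclusion

For given seeds and costs satisfying Assumption 1, the campaigning problem has one extremal, and it is optimal. For quadratic costs, a relaxed sweep always finds it, with a number of sweeps per digit that is logarithmic in the curvature bound. The exact threshold for weights strictly between $1/2$ and $1$ remains open. So does the question of how well the joint problem can be approximated.

## References

[1] K. Kandhway and J. Kuri, "Optimal resource allocation over time and degree classes for maximizing information dissemination in social networks," arXiv:1601.06059, 2016.

[2] K. Kandhway and J. Kuri, "How to run a campaign: Optimal control of SIS and SIR information epidemics," arXiv:1401.6702, 2014.

[3] G. Fibich and A. Golan, "Optimal promotions of new products on networks," arXiv:2504.06967, 2025.

[4] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," *Proc. IEEE CDC*, 2014.

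[5] P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale and F. Blanchini, "Convexity of the cost functional in an optimal control problem for a class of positive switched systems," *Automatica*, vol. 50, 2014.

[6] C.-H. Lee, S. Tenneti and D. Y. Eun, "Transient dynamics of epidemic spreading and its mitigation on large networks," arXiv:1903.00167, 2019.

[7] H. P. McKean, "Application of Brownian motion to the equation of Kolmogorov-Petrovskii-Piskunov," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[8] S. Lenhart and J. T. Workman, *Optimal Control Applied to Biological Models*. Chapman and Hall/CRC, 2007.

[9] M. McAsey, L. Mou and W. Han, "Convergence of the forward-backward sweep method in optimal control," *Comput. Optim. Appl.*, vol. 53, 2012.

[10] K. D. Smith and F. Bullo, "Contractivity of the method of successive approximations for optimal control," arXiv:2209.10046, 2022.

[11] Q. Li, L. Chen, C. Tai and W. E, "Maximum principle based algorithms for deep learning," *J. Mach. Learn. Res.*, vol. 18, 2018.

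[12] X. Liu and J. Frank, "Symplectic Runge-Kutta discretization of a regularized forward-backward sweep iteration for optimal control problems," arXiv:1912.07028, 2019.

[13] J. Wu, P. Marion and P. Bartlett, "Large stepsizes accelerate gradient descent for regularized logistic regression," arXiv:2506.02336, 2025.

[14] S. Y. Meng, A. Orvieto, D. Y. Cao and C. De Sa, "Gradient descent on logistic regression with non-separable data and large step sizes," arXiv:2406.05033, 2024.

[15] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," *Proc. IEEE FOCS*, 1981.

[16] A. Brandenberger, B. Chin, N. S. Sheffield and D. Shyamal, "Matching algorithms in the sparse stochastic block model," arXiv:2403.02140, 2024.

[17] T. E. Harris, "Additive set-valued Markov processes and graphical methods," *Ann. Probab.*, vol. 6, 1978.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

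## Appendix A. Proofs of Lemmas II.1 and II.2

***Proof of Lemma II.2:*** Start the particle system at time $t$ from one particle of type $k$. Let $f_k(t)\in[0,1]$ be the expectation of $\omega e^{-X(u)}$ for this system, with the integral in $X$ taken over $[0,t]$. Put $r_k=\sum_la_{kl}+\gamma u_k$.

After the first birth, the two particles evolve independently. Conditioning on that birth gives
$$f_k(t)=(1-i_{0k})e^{-\int_0^tr_k}+\int_0^te^{-\int_\tau^tr_k}\sum_la_{kl}(\tau)f_k(\tau)f_l(\tau)\,d\tau.$$
So $f$ is absolutely continuous, $f_k(0)=1-i_{0k}$, and
$$\dot f_k=-f_k\Big(\sum_la_{kl}(1-f_l)+\gamma u_k\Big).$$
This is the equation for $s$. Its right side is locally Lipschitz in the state with an integrable constant, so $f=s$. Averaging over the initial type gives the formula for $R$.

Now fix a bounded $h\ge0$ and differentiate $R(u+\epsilon h)$ at $\epsilon=0^+$ in two ways. The variation $\eta$ of $i$ satisfies $\eta(0)=0$ and
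$$\dot\eta_k=-P_k\eta_k+s_k\sum_la_{kl}\eta_l+\gamma s_kh_k.$$
With (5), this gives $\frac d{dt}\sum_k\lambda_k\eta_k=\sum_ky_kh_k$. The derivative is therefore $-\int_0^T\sum_ky_kh_k\,dt$. By dominated convergence and (7), it also equals $-\mathbb E_\omega[X(h)e^{-X(u)}]$. Since $h$ is arbitrary, the formula for $y$ follows. ∎

***Proof of Lemma II.1:*** We use a standard fact. A linear system with integrable coefficients, non-negative off-diagonal entries and non-negative forcing preserves non-negativity.

First, $s_k(t)=s_k(0)\exp(-\int_0^tP_k)\ge0$. Hence (5), read in reversed time, is such a system. This gives $\lambda\ge0$ and $y\ge0$.

Let $\tilde s$ be the state under $\tilde u=\max\{u,0\}$, which exists by Lemma II.2. The difference $\delta=s-\tilde s$ satisfies $\delta(0)=0$ and
$$\dot\delta_k=-P_k\delta_k+\tilde s_k\sum_la_{kl}\delta_l+\gamma\tilde s_k(\tilde u_k-u_k).$$
Thus $\delta\ge0$, and $R(\tilde u)\le R(u)$. ∎

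## Appendix B. Proofs of Theorems III.1 and V.1

***Proof of Theorem III.1:***

*Signs.* Replacing $u$ by $\max\{u,0\}$ does not increase $R$. It strictly decreases $C$ unless $u\ge0$. So it suffices to maximize over non-negative controls, and every maximizer is non-negative. Every extremal is non-negative too, because $y_kx-g_k(x)<0$ when $x<0$.

*Existence.* Take a non-negative maximizing sequence $u^n$. Its costs are bounded, so superlinear growth makes it uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$ to some $u\ge0$.

Almost surely each $\gamma N_k$ is a bounded function, so $X(u^n)\to X(u)$ along the subsequence. By (8) and bounded convergence, $R(u^n)\to R(u)$. The functional $C$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and $u$ is a maximizer.

*Uniqueness of the maximizer.* By (8), $R$ is convex on non-negative controls. Since $C$ is strictly convex, $J$ is strictly concave there.

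*Extremals are maximizers.* Fix an admissible $u\ge0$ with its function $y$, and put
$$G(v)=\int_0^T\sum_k\big(y_kv_k-g_k(v_k)\big)\,dt.$$
Convexity of the exponential and (8) give, for admissible $v\ge0$,
$$J(v)-J(u)\le\mathbb E_\omega\big[X(v-u)e^{-X(u)}\big]-C(v)+C(u)=G(v)-G(u). \tag{12}$$
If $u$ is an extremal, the right side is at most zero.

*The maximizer is an extremal.* Let $u$ be the maximizer and let $v\ge0$ be admissible. Convexity of $C$ and dominated convergence give
$$0\ge\liminf_{\epsilon\downarrow0}\frac{J(u+\epsilon(v-u))-J(u)}\epsilon\ge G(v)-G(u).$$
Fix $k$ and a rational $x\ge0$. Choose $v$ equal to $u$, except that $v_k=x$ on the set where $y_kx-g_k(x)>y_ku_k-g_k(u_k)$. The inequality shows that this set is null. Continuity extends the conclusion to all $x\ge0$, and negative $x$ are worse than $x=0$. This proves (6).

Finally, the control determines the state and the adjoint. ∎

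***Proof of Theorem V.1:*** Existence follows from the same weak compactness argument, since $C$ is weakly lower semicontinuous.

We claim that a control $u\ge0$ with $C(u)<B$ is not optimal. Choose $k$ with $p_k(1-i_{0k})>0$. Add $1$ to $u_k$ on a set of small positive measure on which $\gamma>0$ and $u_k$ is bounded. The budget is still respected. With positive probability the initial particle has type $k$ and never gives birth. On that event $\omega>0$ and $X$ strictly increases, so $R$ strictly decreases. This proves the claim.

By the claim and Lemma II.1, every solution is non-negative and has cost $B$. The midpoint of two distinct solutions would be optimal, by convexity of $R$, and would cost less than $B$. This contradicts the claim. ∎

## Appendix C. Proof of Theorem IV.1: Convergence of the Sweep

By (10), $S$ reverses order on non-negative controls, and $0\le S(u)\le S(0)$, where $S(0)$ is bounded. By Theorem III.1, its only fixed point is $u^*$. Outcomes with $z=0$ contribute nothing to $S$ or $\kappa$, and we discard them. "Almost surely" refers to the measure of $\mathbb E_\omega$.

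We need two lemmas. The first is a form of the Schur test, and it is where the positivity of $z$ enters.

**Lemma C.1.** *Let $f$ be a random variable with $0<f\le1$, and let $\ell$ be a bounded control with $\ell\ge\mathbb E_\omega[zf]$. Then $\langle z,\ell\rangle>0$ almost surely, and*
$$\mathbb E_\omega\Big[\frac{f\,\langle z,h\rangle^2}{\langle z,\ell\rangle}\Big]\le\|h\|^2\qquad\text{for all }h\in\mathcal H.$$

*Proof:* Let $D=\{(k,t):\ell_k(t)>0\}$. By Tonelli's theorem, almost surely $z$ vanishes almost everywhere outside $D$. Since $z\ne0$, we get $\langle z,\ell\rangle>0$. The Cauchy–Schwarz inequality gives
$$\langle z,h\rangle^2\le\langle z,\ell\rangle\,\langle z,1_Dh^2/\ell\rangle,$$
where the last pairing is an integral of non-negative functions. Multiply by $f/\langle z,\ell\rangle$ and apply $\mathbb E_\omega$. The right side becomes $\langle\mathbb E_\omega[zf],1_Dh^2/\ell\rangle\le\|h\|^2$. ∎

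**Lemma C.2.** *Let $0<\theta\le1/2$, $w=2/\theta-1$, $\xi\in\mathbb R$, $\sigma>0$ and $d=\theta(\sigma-\xi)$. Then*
$$\int_0^1e^{-\xi-rd}\,dr\le\Big(1-\frac\theta2\Big)w\,\frac{e^{-\xi}}\sigma+\frac\theta2\,e^{-w}, \tag{13}$$
*with strict inequality if $d\ne0$.*

*Proof:* Put $m=\int_0^1e^{-rd}\,dr$ and $x=d/2$, so that $\sigma-\xi=(w+1)x$. After multiplication by $2e^\xi/\theta$, (13) reads
$$(w+1)m\le\frac{w^2}\sigma+e^{\xi-w}.$$
We use the tangent line bounds
$$\frac{w^2}\sigma\ge2wm-m^2\sigma,\qquad e^{\xi-w}\ge m^2(1+\xi-w-2\ln m).$$
Adding them gives
$$\frac{w^2}\sigma+e^{\xi-w}-(w+1)m\ge m^2\Big[(w-1)\Big(\frac1m-1-x\Big)-2(x+\ln m)\Big].$$
If $x=0$, the bracket is zero.

Otherwise $m=e^{-x}\sinh(x)/x$. Let $\psi(x)=\ln(\sinh(x)/x)$, with $\psi(0)=0$. Then
$$x+\ln m=\psi(x),\qquad\frac1m-1-x=x\coth x-1=x\psi'(x).$$
The function $\psi$ is positive away from zero. It is strictly convex, since $\psi''=x^{-2}-\sinh^{-2}x>0$. Hence $x\psi'(x)>\psi(x)>0$. As $w-1\ge2$, the bracket is positive. ∎

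***Proof of (i):*** Write $\Phi(u)=(1-\theta)u+\theta S(u)$. For $u\ge0$ in $\mathcal H$, put
$$\Delta=\Phi(u)-u,\qquad\Delta'=\Phi(\Phi(u))-\Phi(u),$$
$$\xi=\langle z,u\rangle,\qquad\sigma=\langle z,S(u)\rangle,\qquad d=\langle z,\Delta\rangle=\theta(\sigma-\xi).$$
By (10),
$$\Delta'=\big[(1-\theta)I-\theta Q\big]\Delta,\qquad Qh=\mathbb E_\omega\Big[z\,\langle z,h\rangle\int_0^1e^{-\xi-rd}\,dr\Big]. \tag{14}$$
The operator $Q$ is bounded, self-adjoint and positive semidefinite.

Multiply (13) by $\langle z,h\rangle^2$ and apply $\mathbb E_\omega$. Bound the first term by Lemma C.1, with $f=e^{-\xi}$ and $\ell=S(u)$. Bound the second by the definition of $\kappa$. This gives
$$\langle h,Qh\rangle\le\Big[w-\frac\theta2\big(w-\kappa e^{-w}\big)\Big]\|h\|^2. \tag{15}$$
Since $\theta w=2-\theta$, the spectrum of $(1-\theta)I-\theta Q$ lies in $[-\rho,1-\theta]$. Also $\rho\ge1-\theta^2w/2\ge1-\theta$. Thus $\|\Delta'\|\le\rho\|\Delta\|$, and so
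$$\|S(u^n)-u^n\|\le\rho^n\|S(u^0)-u^0\|.$$

The residual controls the error. By (10), $\langle S(u)-S(u^*),u-u^*\rangle\le0$. Hence $\|u-u^*\|^2\le\langle u-S(u),u-u^*\rangle$, and
$$\|u-u^*\|\le\|S(u)-u\|. \tag{16}$$
Moreover, (12) gives
$$J(u^*)-J(u)\le\langle S(u)-u,u^*-u\rangle-\tfrac12\|u^*-u\|^2\le\tfrac12\|S(u)-u\|^2.$$
This proves both estimates, and convergence when $\kappa<we^w$.

It remains to prove convergence when $\kappa=we^w$. Put $M=wI-Q$. By (14) and (15), $0\preceq M\preceq wI$ and $\Delta'=-\Delta+\theta M\Delta$. Since $M^2\preceq wM$,
$$\|\Delta'\|^2\le\|\Delta\|^2-\theta^2\langle\Delta,M\Delta\rangle.$$
The last inner product is positive if $\Delta\ne0$. Indeed, if $d=0$ almost surely, it equals $w\|\Delta\|^2$. Otherwise, the strict case of Lemma C.2 makes (15) strict for $h=\Delta$. So the continuous function $V(u)=\|\Phi(u)-u\|$ satisfies $V(\Phi(u))<V(u)$ unless $V(u)=0$.

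By induction, $u^n=(1-\theta)^nu^0+\mathbb E_\omega[zf_n]$ with $0\le f_n\le1$. The map $f\mapsto\mathbb E_\omega[zf]$ from $L^2$ to $\mathcal H$ is Hilbert–Schmidt, because $\mathbb E_\omega\|z\|^2<\infty$. Hence $(u^n)$ has a limit point $v\ge0$. Both $V(v)$ and $V(\Phi(v))$ equal $\lim_nV(u^n)$, so this limit is zero. Now (16) gives $u^n\to u^*$. ∎

***Proof of (ii):*** Since $S$ reverses order, the iterates $S^{2j}(0)$ increase to a limit $v$, and the iterates $S^{2j+1}(0)$ decrease to a limit $\bar v\ge v$. By dominated convergence, $S(v)=\bar v$ and $S(\bar v)=v$. We show that $h=\bar v-v$ is zero.

Put $\xi=\langle z,v\rangle$, $\eta=\langle z,\bar v\rangle$ and $d=\eta-\xi=\langle z,h\rangle$. By Lemma C.1, $0<\xi\le\eta$ almost surely. Let
$$L(a,b)=\int_0^1a^{1-r}b^r\,dr$$
be the logarithmic mean, and put $f=L(e^{-\xi},e^{-\eta})$. Then $h=S(v)-S(\bar v)=\mathbb E_\omega[z\,d\,f]$, so
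$$\|h\|^2=\mathbb E_\omega[d^2f]. \tag{17}$$

Define $\ell=L(\bar v,v)$ pointwise. Hölder's inequality, applied for each $r$, gives both $\mathbb E_\omega[zf]\le\ell$ and $\langle z,\ell\rangle\le L(\xi,\eta)$. Lemma C.1 then yields
$$\mathbb E_\omega\big[d^2f/L(\xi,\eta)\big]\le\|h\|^2. \tag{18}$$

When $\xi<\eta$,
$$f\,L(\xi,\eta)=\frac{e^{-\xi}-e^{-\eta}}{\ln\eta-\ln\xi}<\frac1e,$$
because this ratio is the average of $xe^{-x}$ over $[\xi,\eta]$ with respect to $dx/x$.

Suppose $h\ne0$. By (17), $d$ is not almost surely zero. The Cauchy–Schwarz inequality, (17) and (18) give
$$\|h\|^4\le\mathbb E_\omega\Big[\frac{d^2f}{L(\xi,\eta)}\Big]\,\mathbb E_\omega\big[d^2fL(\xi,\eta)\big]<\|h\|^2\,\frac{\mathbb E_\omega[d^2]}e\le\frac\kappa e\,\|h\|^4.$$
This contradicts $\kappa\le e$. Thus $v=\bar v=u^*$.

Now take any $\theta$ and $u^0$. The iterates (9) are uniformly bounded. Let $u_-$ and $u_+$ be their pointwise lower and upper limits. From (9) and Fatou's lemma,
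$$u_+\le\limsup_nS(u^n)\le S(u_-),\qquad u_-\ge\liminf_nS(u^n)\ge S(u_+).$$
Starting from $u_-\ge0$, induction gives $S^{2j}(0)\le u_-\le u_+\le S^{2j+1}(0)$ for all $j$. Hence $u^n\to u^*$ almost everywhere, and therefore in $\mathcal H$. ∎

***Proof of (iii):*** Take any degree distribution with all $p_k>0$. Set $T=1$, $\gamma=1$, $\beta=0$, $i_{0k}=\iota\in(0,1)$ and $c_k=bp_k$. There is a single particle, and
$$\kappa=\frac{1-\iota}{2b},\qquad S(u)_k=\kappa\exp\Big(-\int_0^1u_k\,dt\Big).$$
Every $\kappa>0$ is obtained by a choice of $b$. The iterates from zero are constants $v_n$, the same in all classes, and
$$v_{n+1}=(1-\theta)v_n+\theta\kappa e^{-v_n},\qquad v_0=0. \tag{19}$$

The unique fixed point is $W(\kappa)$, and the derivative of the map there is $1-\theta(1+W(\kappa))$. This is less than $-1$ when $\kappa>we^w$. The fixed point is then repelling, so the sequence converges only if $v_n=W(\kappa)$ for some finite $n$.

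For $\theta=1$ this is impossible, because the map is injective and $v_0\ne W(\kappa)$. For $\theta<1$, the function $\kappa\mapsto v_ne^{v_n}-\kappa$ is entire, and its derivative at zero is $-(1-\theta)^n\ne0$. It therefore has only countably many zeros. Taking the union over $n$ completes the proof. ∎

***Proof of (iv):*** Use the same instance with $\kappa>e$, and let $F(x)=\kappa e^{-x}$. The derivative of $F\circ F$ at $W(\kappa)$ is $W(\kappa)^2>1$. So there is $a\in(0,W(\kappa))$ with $F(F(a))<a$. Choose $a'\in(W(\kappa),F(a))$ close enough to $F(a)$ that $F(a')<a$.

For $\beta=0$, the constant controls $a$ and $a'$ satisfy $S(a)>a'$ and $S(a')<a$, with margins uniform in $k$ and $t$. Solutions of (3) and (5) depend continuously on $\beta$, so these inequalities persist for all small $\beta>0$. Since $S$ reverses order and $u^0=0\le a$, all even iterates are at most $a$ and all odd iterates are at least $a'>a$. ∎

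## Appendix D. Proof of Theorem IV.3: The Joint Problem

With $\beta=0$ the classes do not interact. For a given value $v=\int_0^1u_k\,dt$, the cost in class $k$ is least for the constant control, where it equals $p_kv^2$. The best reward for a seed vector $i_0$ is therefore
$$1-\sum_kp_k\,\varphi(1-i_{0k}),\qquad\varphi(s)=\min_{v\ge0}\big(se^{-v}+v^2\big).$$
We have $\varphi(0)=0$. For $0<s<1$ the minimizer $v$ is positive, so
$$\varphi(s)>s\big(e^{-v}+v^2\big)\ge s\,\varphi(1).$$
Hence the reward of any feasible seed vector is at most $1-(1-B_{i_0})\varphi(1)$, with equality exactly when every $i_{0k}$ is $0$ or $1$. This proves the first claim.

With $2n$ classes of equal mass and $B_{i_0}=1/2$, there are $\binom{2n}n$ optimal seed vectors.

Finally, given positive integers, take the $p_k$ proportional to them and set $B_{i_0}=1/2$. The fully seeded classes of an optimal solution have total mass $1/2$ if and only if the integers can be split into two sets of equal sum. Deciding this is the PARTITION problem, which is NP-complete [18]. ∎
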